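# Sketching all patterns at once

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lyons and Oberhauser sketch the ordered moments of a stream with a guarantee for each coordinate, but evaluate the sketch by its $\ell_1$ error over all coordinates. We determine the memory that this stronger guarantee requires. Over large alphabets, error $\epsilon$ at order $M$ costs $\Theta(M^{3/2}\sqrt{\log M}/\epsilon)$ bits per letter. For the patterns of heavy hitters, we show that one pass is polynomially more expensive than two.

## 1. Introduction

### 1.1. The streaming problem

Let $\sigma=(\lambda_i,a_i)_{i=1}^L$ be a stream with weights $\lambda_i>0$ and letters in a finite alphabet $A$. Put $\|\sigma\|=\sum_i\lambda_i$. The *ordered moments* of $\sigma$ are the coefficients of the non-commutative series
$$\Phi(\sigma)=\prod_{i=1}^L\exp(\lambda_ia_i)=\sum_w\Phi_w(\sigma)\,w .$$
Those of order $|w|=M$ are non-negative and sum to $\|\sigma\|^M/M!$. Hence
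$$P^\sigma_M(w):=M!\,\Phi_w(\sigma)/\|\sigma\|^M$$
is a probability distribution on $A^M$. One counter holds $\|\sigma\|$, so the task is to summarize $P_M^\sigma$.

### 1.2. The loss

Lyons and Oberhauser [11] estimate any given $P_M^\sigma(w)$ to within $\epsilon$, with probability $1-\delta$, using $O(\epsilon^{-M}\log\frac1\delta)$ memory units. A memory unit holds one number or letter. In their Section 5 they ask how a sketch should be judged as a whole. They adopt a loss whose term of top order is
$$\|\hat P-P^\sigma_M\|_1=\sum_{|w|=M}|\hat P(w)-P^\sigma_M(w)|. \tag{1.1}$$
This loss suits learning, since it is the largest error of any linear functional with coefficients in $[-1,1]$. Their theorem gives no useful bound on it. The smallest loss in their Table 1 is $3.60$, for a sketch as large as the exact features.

### 1.3. Sketching

An *$(M,\epsilon)$-summary* encodes a stream by a fixed number of bits, from which a decoder produces $\hat P$. For every stream, (1.1) must be at most $\epsilon$ with probability at least $2/3$. Shared randomness and computation are free. The size of such summaries turns out to be governed by
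$$\kappa:=\frac{M^{3/2}\sqrt{\log M}}{\epsilon}.$$
For large alphabets we prove the following.

1. **(Lower bound)** Every summary has $\Omega(|A|\kappa)$ bits. In particular, the logarithmic dependence on $|A|$ in [11] cannot extend to the loss (1.1).
2. **(One pass)** $O(|A|\kappa)$ memory units suffice, in place of the $|A|^M$ coordinates of the exact features.
3. **(Hashing)** A single hash into $2^{\Theta(\kappa)}$ letters, adapted to the stream, is enough. This matches the lower bound up to a constant factor.

### 1.4. Related work and contributions

1. Random projections of signatures [14] approximate kernel values. They do not reconstruct the features in $\ell_1$.
2. Ferrucci, Perrée and Lyons [6] minimize the memory needed to solve linear controlled equations, among representations by log-signatures on subintervals. The simplest such representation stores the increments on $M^2/\epsilon$ equal subintervals. It makes (1.1) at most $\epsilon$ with $O(|A|M^2/\epsilon)$ numbers. We improve this order, and our lower bound holds for all encodings.
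3. Hàn, Kiwi and Pavez-Signé [8] control subsequence densities by letter counts on intervals. Lemma 2 is an $\ell_1$ version of their counting lemma. The regularity lemma for words [1] partitions time, whereas our hash partitions the alphabet.
4. Gavenčiak, Haeupler and Rozhoň [7] use shelf shuffles [5] to obtain $M$ approximately permutation-fair dice with $O(M^{3/2})$ faces. That result approximates one ranking law, the uniform one. Here the law is arbitrary and the issue is how much information it holds.

The upper bounds rest on Lemma 3, which shows that unbiased errors in the $M$ positions of a pattern add in square. Its proof adapts the martingale proof of the tensorization of entropy [3]. We also use the adaptive dyadic partitions of Birman and Solomjak [2], and stratified stream sampling in the spirit of [4].

### 1.5. Applications

In [11, Section 4] it is proposed to learn from the patterns of heavy hitters, computed in a single pass. We show that with threshold $\|\sigma\|/k$ and loss (1.1) this costs order $kM^2/\epsilon$, while two passes cost order $k\kappa$. Both orders are optimal up to the size of a memory unit.

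## 2. From single letters to whole patterns

Throughout, $M\ge3$ and $0<\epsilon\le1$. The letters $c,C$ denote positive absolute constants that may change between lines. For $J\subset\mathbb R$, $|J|$ is its Lebesgue measure.

### 2.1. Streams as random words

Lay the events of $\sigma$ on $[0,1)$ as consecutive intervals of lengths $\lambda_i/\|\sigma\|$, and let $\alpha(t)$ be the letter at time $t$. Expanding the exponentials shows that $P_M^\sigma$ is the law of the word read from left to right at $M$ independent uniform times.

More generally, let $\xi$ be a probability measure on $A\times\mathbb R$. Draw $M$ independent pairs (letter, time) from $\xi$ and sort them by time, breaking ties by the index of the draw. Write $P_M(\xi)$ for the law of the resulting word.

**Remark 1.** Deleting a uniformly chosen letter maps $P_M(\xi)$ to $P_{M-1}(\xi)$ and contracts $\ell_1$. So our upper bounds cover all lower orders at once. For $M\ge5$, our lower bounds at order $\lceil M/2\rceil$ also apply to the average of the losses of orders $1,\dots,M$.

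The other event map of [11], $1+\lambda a$, conditions the $M$ times to fall in distinct events. This changes $P_M^\sigma$ by at most $M^2\max_i\lambda_i/\|\sigma\|$ in $\ell_1$. The upper bounds transfer with this additional error. The lower bounds transfer after repeating each event many times.

### 2.2. Errors that add linearly

**Lemma 2.** *Let $F_a(t)=\xi(\{a\}\times(-\infty,t])$, and define $F'_a$ from $\xi'$ in the same way. Then*
$$\|P_M(\xi)-P_M(\xi')\|_1\le2M^2\sum_a\|F_a-F_a'\|_\infty .$$

*Proof.* Change the law of the draws from $\xi$ to $\xi'$ one at a time. Given the other draws, the word is determined by the letter $a$ of the changed draw and by which of $M$ intervals contains its time. The probability of each such outcome changes by at most $2\|F_a-F'_a\|_\infty$. ∎

### 2.3. Errors that add in square

For $x,y\ge0$ let
$$\varphi(x,y)=\frac{(x-y)^2}{\epsilon y+|x-y|},\qquad\varphi(0,0)=0 .$$
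This function is homogeneous of degree one. It is jointly convex, being the perspective of the convex function $(u-1)^2/(\epsilon+|u-1|)$. Moreover
$$\varphi(x,y)\le\min\Big(|x-y|,\frac{(x-y)^2}{\epsilon y}\Big)\le2\varphi(x,y). \tag{2.1}$$
Independent uniform points $T_1,\dots,T_{M-1}$ cut $[0,1]$ into $M$ *gaps*. For finite measures $\mu,\nu$ on $[0,1]$ put
$$D(\mu,\nu)=\mathbb E\sum_{\text{gaps }G}\varphi(\mu(G),\nu(G)).$$
For probability measures $\mu_i$, let $\pi(\mu_1,\dots,\mu_M)$ be the law of the permutation that sorts independent points with laws $\mu_i$. Ties are broken by index.

**Lemma 3.** *Let $(\mu_i,\nu_i)_{i\le M}$ be i.i.d. pairs of random probability measures on $[0,1]$. Suppose that $\mathbb E[\mu_i\mid\nu_i]=\nu_i$ and that $\mathbb E\nu_i$ is Lebesgue measure. Then*
$$\mathbb E\|\pi(\mu_1,\dots,\mu_M)-\pi(\nu_1,\dots,\nu_M)\|_1\le\frac\epsilon2+4M\,\mathbb ED(\mu_1,\nu_1).$$

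*Proof.* Let $\psi(u)=(u-1)^2/(2\epsilon)$ if $|u-1|\le\epsilon$, and $\psi(u)=|u-1|-\epsilon/2$ otherwise. Then $|u-1|\le\psi(u)+\epsilon/2$, $|\psi'|\le1$ and $\psi''(u)\le2/(\epsilon u)$. The last bound gives
$$\psi(u)-\psi(v)-\psi'(v)(u-v)\le\frac2\epsilon\Big(u\log\frac uv-u+v\Big)\le\frac{2(u-v)^2}{\epsilon v}.$$
The left side is also at most $2|u-v|$. By (2.1) it is therefore at most $4\varphi(u,v)$.

Put $\pi_i=\pi(\mu_1,\dots,\mu_i,\nu_{i+1},\dots,\nu_M)$ and condition on all the $\nu_j$. Since $\pi$ is multilinear, $(\pi_i(\rho))_i$ is a non-negative martingale for each permutation $\rho$. If $\pi_0(\rho)=0$, it vanishes. Otherwise apply the bound above to consecutive terms of $\pi_i(\rho)/\pi_0(\rho)$. The linear terms have mean zero. Multiplying by $\pi_0(\rho)$ and summing over $i$ and $\rho$ yields
$$\mathbb E\|\pi_M-\pi_0\|_1\le\frac\epsilon2+4\sum_{i=1}^M\mathbb E\sum_\rho\varphi(\pi_i(\rho),\pi_{i-1}(\rho)).$$

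The points other than the $i$th have the same joint law under $\pi_i$ and $\pi_{i-1}$. Given these points, the permutation just records the gap $G$ into which the $i$th point falls. By Jensen's inequality, the sum over $\rho$ is at most the average of $\sum_G\varphi(\mu_i(G),\nu_i(G))$ over the other points. Unconditionally, those points are i.i.d. uniform and independent of $(\mu_i,\nu_i)$. So each $i$ contributes at most $\mathbb ED(\mu_1,\nu_1)$. ∎

## 3. Sketching all patterns

The following is our main result.

**Theorem 4.** *There are absolute constants $c,C,\epsilon_0>0$ such that the following hold for all $M\ge3$ and $0<\epsilon\le\epsilon_0$.*

1. *If $|A|\ge\kappa$, every $(M,\epsilon)$-summary has at least $c|A|\kappa$ bits. This holds already for streams of at most $|A|\kappa$ events of weight one.*
2. *For $0<\delta\le1/3$, one pass and $C(|A|+M\epsilon^{-1}\log\frac1\delta)\kappa$ memory units suffice to compute a stream $\hat\sigma$ with $\mathbb P(\|P_M^{\hat\sigma}-P_M^\sigma\|_1>\epsilon)\le\delta$.*
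3. *Every stream $\sigma$ admits a map $h:A\to B$ with $|B|\le2^{C\kappa}$ such that, with $\sigma^h=(\lambda_i,h(a_i))_i$,*
$$\hat P(w)=P_M^{\sigma^h}(h(w))\prod_{i=1}^M\frac{\Phi_{w_i}(\sigma)}{\Phi_{h(w_i)}(\sigma^h)}\qquad(0/0:=0) \tag{3.1}$$
*satisfies $\|\hat P-P_M^\sigma\|_1\le\epsilon$. Moreover, there is a deterministic $(M,\epsilon)$-summary of at most $C|A|\kappa+2^{C\kappa}$ bits.*

**Corollary 5.** *For $|A|\ge2^{C\kappa}$, the smallest $(M,\epsilon)$-summary has $\Theta(|A|M^{3/2}\sqrt{\log M}/\epsilon)$ bits. The bound on $|B|$ in Theorem 4(3) cannot be replaced by $2^{c\kappa}$.*

Note that

- the constants are uniform in $M$ and $\epsilon$, and the bound on $|B|$ depends on neither $|A|$ nor $L$;
- for fixed $\delta$, parts (1) and (2) match up to the size of a memory unit whenever $|A|\ge\kappa$, and we leave smaller alphabets open;
- the lower bound concerns all bounded functionals at once, since any single one can be estimated from $O(\epsilon^{-2})$ sampled words.

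We prove the three parts in turn.

### 3.1. Incompressible streams

We start with a test for product measures.

**Lemma 6.** *Let $Q,Q'$ be distributions on a finite set, and let $g\ne0$ be a function with $g\,(Q-Q')\ge0$ pointwise. Put $V=\sum_zg(z)(Q-Q')(z)$ and $U=\max(\mathbb E_Qg^2,\mathbb E_{Q'}g^2)$. Then*
$$\|Q^{\otimes m}-Q'^{\otimes m}\|_1\ge\frac{mV}{4\beta},\qquad\text{where }\beta=\sqrt{mU}+mV+\|g\|_\infty .$$

*Proof.* Let $Z_1,\dots,Z_m$ be independent with law $uQ+(1-u)Q'$. Put
$$Y=\sum_{i=2}^m\big(g(Z_i)-\mathbb E_{Q'}g\big),\qquad\Psi(u)=\mathbb E\sin\frac{g(Z_1)+Y}{2\beta}.$$
The mean and variance of $Y$ give $\mathbb E|Y|\le mV+\sqrt{mU}$. We use the symmetry of $g(Z_1)+Y$ in the $Z_i$, the identity $\sum_z(Q-Q')(z)=0$, and $\cos x\ge1-|x|$. These give
$$\Psi'(u)=m\sum_z(Q-Q')(z)\,\mathbb E\Big[\sin\frac{g(z)+Y}{2\beta}-\sin\frac Y{2\beta}\Big]\ge\frac{mV}{2\beta}\Big(1-\frac{\mathbb E|Y|+\|g\|_\infty}{2\beta}\Big)\ge\frac{mV}{4\beta}.$$
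Finally, $\Psi(1)-\Psi(0)\le\|Q^{\otimes m}-Q'^{\otimes m}\|_1$. ∎

**The streams.** Fix an even $R\ge16M$. Take $n$ *data letters* and $R$ further letters called *markers*. Let $x=(x_{at})\in\{0,1\}^{n\times R}$ vanish for odd $t$. The stream $\sigma_x$ has unit weights and $R$ rounds. Round $t$ lists

- the data letters $a$ with $x_{at}=1$, in alphabetical order;
- then $n$ copies of marker $t$;
- then the remaining data letters, in alphabetical order.

Call $x,y$ *far* if they differ in at least $nR/8$ entries. By the Gilbert–Varshamov bound, there is a set $\mathcal C$ of at least $2^{cnR}$ pairwise far arrays.

**What a word reveals.** Consider a word drawn from $P_M^{\sigma_x}$. Its number $m$ of data letters is binomial with parameters $M$ and $1/2$. Its markers are independent uniform elements $S_1,\dots,S_{M-m}$ of $\{1,\dots,R\}$, listed in increasing order. Neither law depends on $x$.

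The distinct sampled markers cut the stream into gaps, and the word shows which gap contains each sampled data letter. Shuffle these $m$ pairs (letter, gap). Given $m$ and $S$, they are i.i.d. with some law $Q_x$. For the gap between consecutive sampled markers $s<t$ with $s$ odd,
$$Q_x(a,(s,t))=\frac{t-s+x_{at}}{nR}. \tag{3.2}$$
Randomized maps contract $\ell_1$, so
$$\|P_M^{\sigma_x}-P_M^{\sigma_y}\|_1\ge\mathbb E\|Q_x^{\otimes m}-Q_y^{\otimes m}\|_1 . \tag{3.3}$$
With probability at least $c$ we have $M/4\le m\le M/2$. From now on we condition on such a value of $m$.

Let $x,y$ be far. Put $r=R/(16M)$, and let $d_t$ be the fraction of data letters with $x_{at}\ne y_{at}$. Then
$$\sum_{t>r}d_t\ge\frac R{10},\qquad\mathbb P\big((s,t)\text{ is a gap}\big)\ge\frac{cM^2}{R^2}\quad\text{if }0<t-s\le r. \tag{3.4}$$
The first bound follows from $\sum_td_t\ge R/8$ and $r\le R/48$. For the second, require one sample to equal $s$, one to equal $t$, and the rest to avoid $[s,t]$. This has probability at least $(M-m)(M-m-1)R^{-2}(1-2r/R)^M$.

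**Proposition 7.** *Suppose $\zeta:=M^{3/2}\sqrt{\log M}/R\le1/128$. If $x,y$ are far, then $\|P_M^{\sigma_x}-P_M^{\sigma_y}\|_1\ge c\zeta$.*

*Proof.* Call $(s,t)$ *useful* if $s$ is odd, $t$ is even and $r/\sqrt M\le t-s\le r$. On useful gaps set
$$g(a,(s,t))=\frac{x_{at}-y_{at}}{t-s},$$
and set $g=0$ elsewhere. By (3.2), Lemma 6 applies to $Q_x,Q_y$ with
$$V=\sum_{\text{useful gaps }(s,t)}\frac{d_t}{R(t-s)},\qquad U\le2V,\qquad\|g\|_\infty\le16\zeta .$$
Since $r/\sqrt M\ge8$, the sum of $1/j$ over odd $j\in[r/\sqrt M,r]$ is at least $\frac18\log M$. Thus (3.4) gives
$$\mathbb EV\ge cv,\qquad v:=\frac{M^2\log M}{R^2}=\frac{\zeta^2}M .$$

For the second moment, let $W_{ij}=1/(R(S_j-S_i))$ if $(S_i,S_j)$ is useful, and $W_{ij}=0$ otherwise. Then $V\le\sum_{i\ne j}W_{ij}$. Given either $S_i$ or $S_j$, the mean of $W_{ij}$ is at most $C\log M/R^2$. Also $W_{ij}\le16M^{3/2}/R^2$. Treating distinct and equal pairs of indices separately, we get
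$$\mathbb EV^2\le\frac{CM^4\log^2M}{R^4}+\frac{CM^{7/2}\log M}{R^4}\le Cv^2 .$$
By the Paley–Zygmund inequality, $mV\ge c\zeta^2$ with probability at least $c$. On this event Lemma 6 gives
$$\|Q_x^{\otimes m}-Q_y^{\otimes m}\|_1\ge\frac{mV}{4(\sqrt{2mV}+mV+16\zeta)}\ge c\zeta,$$
because the middle expression increases with $mV$. Now apply (3.3). ∎

*Proof of Theorem 4(1).* Let $R$ be the largest even integer below $c_1\kappa$, where $c_1\le1/2$ is a small constant. Put $n=|A|-R\ge|A|/2$. If first $c_1$ and then $\epsilon_0$ are chosen small enough, Proposition 7 shows that the distributions $P_M^{\sigma_x}$, $x\in\mathcal C$, are more than $2\epsilon$ apart.

For some value of its random bits, a summary succeeds on two thirds of $\mathcal C$. These streams must have distinct encodings. So the summary has at least $\log_2|\mathcal C|-1\ge c|A|\kappa$ bits. Each stream has $2nR\le|A|\kappa$ events. ∎

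### 3.2. Stratified streams

For both upper bounds we fix a large constant $C_0$ and put
$$K=\lceil C_0\kappa\rceil,\qquad\omega=\frac{M^2(1+\log(\epsilon K))}{\epsilon K^2}.$$
Since $(1+\log x)/x^2$ decreases for $x\ge1$,
$$M\omega\le\epsilon\,(3+\log C_0)/C_0^2 . \tag{3.5}$$

Let $N\ge\max(|A|,M/\epsilon)$ be an integer and put $\eta=1/(NK)$. A *stratum* is the intersection of some $\alpha^{-1}(a)$ with an interval. It is *admissible* if its diameter is at most $1/K$ and its measure is at most $\eta$.

Partition $[0,1)$ into admissible strata. In each stratum $J$ choose an independent uniform point $Z_J$. Let $\hat\sigma$ consist of the events $(|J|\,\|\sigma\|,\alpha(Z_J))$, ordered by $Z_J$.

**Proposition 8.** *If $C_0$ is large enough, then $\mathbb E\|P_M^{\hat\sigma}-P_M^\sigma\|_1\le\epsilon$.*

*Proof.* Put $\tau=1/(8MN)$, so that $\eta\le\tau$. Group consecutive strata of each letter into *blocks* of measure at most $2\tau$, each of measure at least $\tau$ except possibly the last one of that letter. There are at most $|A|+8MN$ blocks. The convex hulls $\bar b$ of the blocks $b$ of one letter do not overlap. Hence
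$$\sum_b(1+M|\bar b|)\le10MN . \tag{3.6}$$

Let $\nu_b$ be uniform on $b$, and let $\mu_b$ put mass $|J|/|b|$ at $Z_J$ for each $J\subset b$. Draw blocks $b_1,\dots,b_M$ independently with probabilities $|b|$. Ordering their letters by $\pi(\nu_{b_1},\dots,\nu_{b_M})$ gives $P_M^\sigma$. Ordering them by $\pi(\mu_{b_1},\dots,\mu_{b_M})$ gives $P_M^{\hat\sigma}$.

A block is repeated with probability at most $M^2\tau\le\epsilon/8$. For distinct blocks, the $\mu_{b_i}$ have the same joint law as if the points $Z_J$ were drawn afresh for each $i$. So Lemma 3 and homogeneity give
$$\mathbb E\|P_M^{\hat\sigma}-P_M^\sigma\|_1\le\frac{3\epsilon}4+4M\sum_b\mathbb ED(|b|\mu_b,|b|\nu_b). \tag{3.7}$$

Fix $b$ and a gap $G$. The difference of the two measures on $G$ is
$$X=\sum_{J\subset b}\big(|J|\,1_{Z_J\in G}-|J\cap G|\big).$$
Only strata that meet both $G$ and its complement contribute. Let $G'$ be the part of $G$ that they cover. The summands are independent and centred, so $\mathbb E|X|\le2|G'|$ and $\mathbb EX^2\le\eta|G'|$. By (2.1), the expected contribution of $G$ to $D$ is at most
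$$\int_{G'}\chi(|b\cap G|)\,dx,\qquad\chi(u):=\min\Big(2,\frac\eta{\epsilon u}\Big).$$

Every $x\in G'$ lies within $1/K$ of an endpoint $T_j$ of $G$. Suppose this is the left endpoint; the other case is symmetric. Let $y$ be the smaller of $\sup G$ and $\sup b$. Then $|b\cap G|\ge|b\cap[x,y]|$. Moreover $y$ is either $\sup b$ or a point $T_i\in\bar b$ with $i\ne j$.

We sum over all $j$ and all these candidates for $y$. The expected number of candidates is at most $1+M|\bar b|$. Given the other points, $T_j\in[x-1/K,x]$ has probability at most $1/K$. For each fixed $y$, since $|b|\le K\eta/2$,
$$\int_{b\cap[0,y]}\chi(|b\cap[x,y]|)\,dx\le\int_0^{K\eta/2}\chi(u)\,du=\frac\eta\epsilon\big(1+\log(\epsilon K)\big).$$
Therefore
$$\mathbb ED(|b|\mu_b,|b|\nu_b)\le\frac{2M}K\,(1+M|\bar b|)\,\frac\eta\epsilon\big(1+\log(\epsilon K)\big).$$
By (3.6), the sum over $b$ is at most $20\omega$. The claim follows from (3.7) and (3.5). ∎

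*Proof of Theorem 4(2).* Take $N=|A|+\lceil M\epsilon^{-1}\log\frac1\delta\rceil$ and run Algorithm 1 of Appendix B. A stratum stays admissible as the stream grows, because the total weight increases. The partition does not depend on the random choices, and merging keeps the points $Z_J$ independent and uniform. So Proposition 8 applies.

When no merge is possible, pair off consecutive strata of each letter. At most $NK$ pairs violate the bound on measure, and at most $K$ pairs per letter violate the bound on diameter. There are thus at most $2(NK+|A|K)+|A|\le5NK$ strata. A new event adds at most $NK$ more.

Changing one $Z_J$ changes $P_M^{\hat\sigma}$ by at most $2M|J|$ in $\ell_1$, and $\sum_J|J|^2\le\eta$. By the bounded differences inequality [3], the loss exceeds $2\epsilon$ with probability at most $\exp(-\epsilon^2NK/(2M^2))\le\delta$. Now replace $\epsilon$ by $\epsilon/2$. ∎

### 3.3. Hashed streams

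We let two letters collide when they are distributed similarly in time. The next lemma is proved in Appendix A.

**Lemma 9.** *The atomless probability measures on $[0,1]$ can be divided into at most $2^{CK}$ types so that $D(\mu,\nu)\le C\omega$ whenever $\mu$ and $\nu$ have the same type. Here $C$ does not depend on $C_0$.*

*Proof of Theorem 4(3).* Letters that do not occur may be hashed arbitrarily. For the others, put $f_a=|\alpha^{-1}(a)|$, let $\mu_a$ be uniform on $\alpha^{-1}(a)$, and let $h(a)$ be the type of $\mu_a$. For each type $b$ that occurs, let $\nu_b$ be the average of the $\mu_a$ with $h(a)=b$, weighted by $f_a$. By convexity, $D(\mu_a,\nu_{h(a)})\le C\omega$.

Draw $a_1,\dots,a_M$ independently from $f$. The pairs $(\mu_{a_i},\nu_{h(a_i)})$ satisfy the assumptions of Lemma 3. Sorting the letters by times drawn from $\mu_{a_i}$ gives $P_M^\sigma$. Sorting them by times drawn from $\nu_{h(a_i)}$ gives (3.1). By (3.5), the loss is at most $\epsilon/2+CM\omega\le\epsilon$ for large $C_0$.

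It remains to encode (3.1). Put $q=\lceil4M^2/\epsilon\rceil$ and store three things.

- The map $h$, in $\lceil|A|\log_2|B|\rceil$ bits.
- A probability vector within $1/q$ of $f$ in $\ell_1$, whose entries are multiples of $1/(q|A|)$. This takes $O(|A|\log q)$ bits.
- For each $b$, an approximation of $\nu_b$ by $q$ equal atoms, one in each quantile interval of mass $1/q$. We choose all atoms distinct. Only their relative order matters, which takes $q|B|\lceil\log_2|B|\rceil$ bits.

By Lemma 2, these roundings add at most $4M^2/q\le\epsilon$ to the loss. Now replace $\epsilon$ by $\epsilon/2$. ∎

*Proof of Corollary 5.* The first statement combines parts (1) and (3). For the second, suppose that a fixed $B$ works for all alphabets and streams. The streams $\sigma_x$ share the same $f$, so it need not be stored. The encoding above then summarizes them with loss $2\epsilon$ in $|A|\log_2|B|+O(1)$ bits as $|A|\to\infty$. After halving $\epsilon_0$, the proof of part (1) gives $\log_2|B|\ge c\kappa$. ∎

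## 4. Applications: heavy hitter patterns

For $H\subset A$, let $\sigma^H$ be the substream of events with letters in $H$.

**Definition 10.** An algorithm *finds the patterns of the $k$-heavy hitters* if, with probability at least $2/3$, its final memory determines a set $H$ with
$$\{a:\Phi_a(\sigma)\ge\|\sigma\|/k\}\subset H\subset\{a:\Phi_a(\sigma)\ge\|\sigma\|/(2k)\}$$
and, if $H\ne\emptyset$, a vector $\hat P$ with $\|\hat P-P_M^{\sigma^H}\|_1\le\epsilon$.

**Theorem 11.** *Let $M\ge3$, $\epsilon\le\epsilon_0$, $k\ge\kappa$ and $|A|\ge kM$. To find the patterns of the $k$-heavy hitters:*

1. *in one pass, $O(kM^2/\epsilon)$ memory units suffice deterministically, and $\Omega(kM^2/\epsilon)$ bits are necessary;*
2. *in two passes, $O(k\kappa)$ memory units suffice, and $\Omega(k\kappa)$ bits are necessary for any number of passes.*

The one-pass algorithm is that of Misra and Gries [12] with time stamps, as used for sliding windows and persistent sketches [10, 13]. The one-pass lower bound is an indexing argument [9].

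*Proof.* *One pass, upper bound.* Run Algorithm 2 with $q=\lceil16kM^2/\epsilon\rceil$. After each event there are at most $q$ lists, and any two consecutive entries together weigh more than a $1/q$ fraction of the current total. So there are at most $3q$ entries.

Let $\gamma_a(i)$ be the weight of $a$ among the first $i$ events. Let $\hat\gamma_a(i)$ be the weight in its final list with stamp at most $i$. Each deletion removes equal weight from $q+1$ letters, so $a$ loses at most $\|\sigma\|/q$ in total. At most one entry of its list has stamp after $i$ and holds weight from the first $i$ events. Such an entry arose by merging, so it weighs at most $\|\sigma\|/q$. Hence
$$0\le\gamma_a-\hat\gamma_a\le2\|\sigma\|/q .$$

It follows that $H=\{a:\hat\gamma_a(L)\ge\|\sigma\|/(2k)\}$ is a valid set, and that
$$\sum_{a\in H}\|\gamma_a-\hat\gamma_a\|_\infty\le\frac{4k}q\|\sigma^H\|.$$
Normalize both families $(\gamma_a)_{a\in H}$ and $(\hat\gamma_a)_{a\in H}$ to total mass one. The sum on the left is then at most $8k/q$. Lemma 2 bounds the loss by $16kM^2/q\le\epsilon$.

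*One pass, lower bound.* Let $n=\lfloor k/3\rfloor$, and let $R$ be the largest even integer below $c_2M/\epsilon$ for a small constant $c_2$. For small $\epsilon_0$ we have $16M\le R\le n$. Take $M$ groups of $n$ data letters, and choose independent uniform arrays $x^1,\dots,x^M\in\mathcal C$, one for each group.

The stream begins with the stream of Section 3.1 for all $nM$ data letters. For some $i$, it then continues with $(M-1)R$ further copies of each letter of group $i$. Its length is $nR(3M-1)$.

Markers and letters of group $i$ have relative frequency above $1/k$. Every other letter has relative frequency at most $1/(8n)<1/(2k)$. Thus $H$ must consist of the markers and group $i$, and $\sigma^H$ depends only on $i$ and $x^i$.

Compare two far values $x,y$ of $x^i$. Markers make up half of $\sigma^H$, so (3.3) and (3.4) still hold. The denominator in (3.2) becomes $nMR$, and the gaps between markers have total mass at most $1/M$. Put $g(a,(s,t))=x_{at}-y_{at}$ on gaps with $s$ odd and $t$ even, and $g=0$ elsewhere. In Lemma 6 we then have
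$$V=\sum_{\text{such gaps }(s,t)}\frac{d_t}{MR}\le\frac1R,\qquad U\le\frac1M,\qquad\beta\le3 .$$
There are at least $r/4$ odd integers in $[1,r]$, so (3.4) gives $\mathbb EV\ge c/R$. The two distributions $P_M^{\sigma^H}$ are therefore at least $cM/R$ apart. This exceeds $2\epsilon$ if $c_2$ is small.

Consequently, any chosen $x^i$ can be recovered with probability $2/3$ from the memory after the first part of the stream. By Fano's inequality, this memory has mutual information at least $\frac23\log_2|\mathcal C|-1$ with each $x^i$, given the random bits. Since the $x^i$ are independent, it has at least $cMnR\ge ckM^2/\epsilon$ bits.

*Several passes.* Algorithm 2 with $q=\lceil4k\rceil$ finds a valid $H$ in the first pass, and $|H|\le2k$. In the second pass apply Theorem 4(2) to $\sigma^H$, noting that $M/\epsilon\le k$. For the lower bound, use the streams in the proof of Theorem 4(1) with $n=\lfloor k/2\rfloor$. All their letters are heavy, so $\sigma^H=\sigma$. ∎

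**Remark 12.** The separation also holds in bits. The hard streams have unit weights and length polynomial in $kM/\epsilon$. On such streams, with $|A|=O(kM)$, a memory unit needs $O(\log(kM/\epsilon))$ bits; see Appendix B. For $\epsilon=\epsilon_0$ and $k=\lceil\kappa\rceil$, a second pass thus saves a factor $\Omega(\sqrt M/\log^{3/2}M)$.

## Appendix A. Types of measures

For a dyadic interval $I\subset[0,1)$ put $\theta_I=1/(K^2|I|)$. For a finite measure $\mu$ let
$$\mathcal T(\mu)=\{I:\mu(I)\ge\theta_I\}.$$
This family is closed under taking parents. If $\mu$ has total mass $u$, then
$$\#\mathcal T(\mu)\le4K\sqrt u,\qquad\sum_{I\in\mathcal T(\mu)}\theta_I\le2u. \tag{A.1}$$
For the first bound, at most $\min(2^j,uK^22^{-j})$ members have length $2^{-j}$. For the second, write the sum as
$$\int\sum_{I\in\mathcal T(\mu),\,I\ni x}\frac{\theta_I}{\mu(I)}\,d\mu(x).$$
Each ratio is at most one, and it at least halves on passing to the parent.

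*Proof of Lemma 9.* Let $F_\mu$ be the distribution function of $\mu$. The *type* of $\mu$ consists of $\mathcal T(\mu)$ and the integers $\lfloor F_\mu(\operatorname{mid}I)/\theta_I\rfloor$ for $I\in\mathcal T(\mu)$, where $\operatorname{mid}I$ is the midpoint of $I$.

*Number of types.* By (A.1), the tree $\mathcal T(\mu)$ takes $O(K)$ bits. Encode the integers from the root down. The left endpoint of $I$ is $0$ or the midpoint of an ancestor, so $F_\mu$ is already known there to within $\theta_I$. The integer for $I$ is therefore specified by an offset between $0$ and $\mu(I)/\theta_I+2$.

A prefix code stores this offset in $O(1+\log(1+\mu(I)/\theta_I))$ bits. By concavity on each level, the total length is at most
$$CK+C\sum_{j\ge0}2^j\log(1+K^24^{-j})\le CK .$$

*Measures of the same type.* Let $\mu,\nu$ have the same type, with tree $\mathcal T$. Let $I(x)$ be the smallest member of $\mathcal T$ that contains $x$. The child of $I(x)$ containing $x$ has mass below $2\theta_{I(x)}$ under both measures. At its left endpoint, $F_\mu$ and $F_\nu$ differ by at most $\theta_{I(x)}$. Hence
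$$|F_\mu(x)-F_\nu(x)|\le3\theta_{I(x)} .$$
The two functions agree at $0$ and $1$. So every gap $G$ has an endpoint $x=T_j$ with $|\mu(G)-\nu(G)|\le6\theta_{I(x)}$. Its other endpoint $y$ is $0$, $1$ or another $T_i$.

There are at most $M^2$ choices for these two endpoints. For fixed $y$, let $u_I$ be the $\nu$-mass between $I$ and $y$, with $u_I=0$ if $y\in I$. We apply (2.1), integrate over $x$, and use $|I|\theta_I=K^{-2}$. This gives
$$D(\mu,\nu)\le\frac{36M^2}{K^2}\sup_y\sum_{I\in\mathcal T}\min\Big(1,\frac{\theta_I}{\epsilon u_I}\Big).$$
It remains to bound the sum by $C(1+\log(\epsilon K))/\epsilon$.

First consider the intervals with $u_I<\theta_I$. Each level has at most three of them: one containing $y$ and one on each side. There are at most $1+2\log_2K$ levels. Since $\log K\le\log(\epsilon K)+1/\epsilon$, their contribution is within the required bound.

Next, for $u>0$, consider the intervals with $\theta_I\le u_I\le u$. Let $\nu'$ be the restriction of $\nu$ to $\{x:|F_\nu(x)-F_\nu(y)|\le2u\}$. Its mass is at most $4u$. Each of these intervals satisfies $\nu'(I)\ge\min(\nu(I),u)\ge\theta_I$, so it lies in $\mathcal T(\nu')$. By (A.1), there are at most $8K\sqrt u$ of them, and their $\theta_I$ sum to at most $8u$.

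Put $u_0=(\epsilon K)^{-2}$. Among the intervals with $u_I\ge\theta_I$, those with $u_I\le u_0$ contribute at most $8/\epsilon$. Those with $u_I$ in a dyadic range $(u/2,u]$ contribute at most $16/\epsilon$. Finally, $\lceil2\log_2(\epsilon K)\rceil$ such ranges cover $(u_0,1]$. ∎

## Appendix B. Algorithms

In both algorithms, $\Lambda$ is the total weight read so far.

**Algorithm 1: stratified sketch.** Time is not normalized. A stratum is admissible if its diameter is at most $\Lambda/K$ and its measure is at most $\Lambda/(NK)$. For each stratum $J$ we store its letter, its two ends, its measure and the point $Z_J$.

*Initialize:* $\Lambda\leftarrow0$, with no strata.

*Process* the event $(\lambda,a)$:

1. Set $\Lambda\leftarrow\Lambda+\lambda$.
2. Cut $[\Lambda-\lambda,\Lambda)$ into $\lceil\lambda NK/\Lambda\rceil$ equal strata with letter $a$. Draw a uniform point in each.
3. While two consecutive strata $J,J'$ of some letter have an admissible union, merge them. Keep $Z_J$ with probability $|J|/(|J|+|J'|)$, and keep $Z_{J'}$ otherwise.

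*Output:* one event of weight $|J|$ for each stratum, ordered by $Z_J$.

In step 2, the left endpoint may replace the uniform point without changing the output. For unit weights, all stored numbers are then rationals of $O(\log(LNK))$ bits.

**Algorithm 2: heavy hitter patterns.** Each letter has a list of entries (weight, stamp). Only non-empty lists are stored.

*Initialize:* $\Lambda\leftarrow0$, with all lists empty.

*Process* the $i$th event $(\lambda,a)$:

1. Set $\Lambda\leftarrow\Lambda+\lambda$ and append $(\lambda,i)$ to the list of $a$.
2. If there are $q+1$ lists, find the smallest total weight of a list. Delete that much weight from the front of every list.
3. While two consecutive entries of some list together weigh at most $\Lambda/q$, merge them and keep the later stamp.

*Output:* the set $H$ of letters whose lists weigh at least $\Lambda/(2k)$, and the stream formed by their entries in order of stamps.
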